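# The Minimax Sample Complexity of Linear Contextual MDPs with Varying Linear Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual Markov decision process (CMDP), an observed context selects the MDP of each episode. Deng et al. (2024) introduced linear CMDPs in which all contexts share known $d$-dimensional features, while the weights depend on the context and come from finite classes. For $K$ actions, horizon $H$, and state densities within a factor $\rho$ of one another, their sample complexity is $d^3K\rho H^4/\epsilon^2$ times a squared logarithm of the class sizes. We determine how far this can be improved. Under mild size conditions, the minimax sample complexity is

$$\Theta\left(\min\{dH,\ d\rho,\ K\rho\}\cdot\frac{H^3\log|\Psi_2|}{\epsilon^2}\right),$$

where $\Psi_2$ is the class of transition weights, plus a term of order $1/\epsilon$ for the rewards. The displayed bound hides no logarithmic factors. The density ratio therefore governs the dependence on the horizon: with only three states and two actions, the rate moves from $H^3$ to $H^4$ as $\rho$ grows from a constant to $H$.

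## 1 Introduction

Reinforcement learning is usually analyzed in one fixed Markov decision process (MDP). A system that serves many users instead meets a different environment in each episode, together with side information about it. Contextual MDPs (Hallak et al., 2015) model this situation. Since a context may never recur, the agent has to generalize across contexts.

Deng et al. (2024) studied two linear models of CMDPs.

- In Model I, the known features depend on the context and the unknown weights do not.
- In Model II, the known features are shared and the unknown weights depend on the context.

For Model II they assume that all state densities lie in an interval $[p_{\min},p_{\max}]$. Writing $\rho=p_{\max}/p_{\min}$, their Theorem 2 gives the sample complexity

$$O\left(\frac{d^3K\rho H^4\log^2(|\Psi_2||\Psi_3|/\delta^2)}{\epsilon^2}\right),\tag{1}$$

where $\Psi_2$ and $\Psi_3$ contain the transition and reward weights. They give no lower bound. In this paper we show that the difficulty of Model II is governed by

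$$D:=\min\{dH,\ d\rho,\ K\rho\}.$$

Our contributions are as follows.

**Lower bound under bounded densities.** Every algorithm needs $\Omega(DH^3\log|\Psi_2|/\epsilon^2)$ episodes, even with known rewards. The hard instances satisfy the density assumption under every policy.

**Matching algorithm.** One algorithm attains this bound up to an absolute constant, without knowing $\rho$. There are three regimes.

| Regime | Episodes, in units of $\log\lvert\Psi_2\rvert/\epsilon^2$ |
|---|---|
| $K\le d$ and $\rho\le dH/K$ | $K\rho H^3$ |
| $d\le K$ and $\rho\le H$ | $d\rho H^3$ |
| larger $\rho$, or no density assumption | $dH^4$ |

**Cost of the rewards.** Learning the deterministic rewards costs $DH\log|\Psi_3|/\epsilon$ episodes. For this term our bounds differ by a factor $\log(dH)$.

## 2 Related Work

**Contextual MDPs.** Levy and Mansour (2023) treated tabular CMDPs under minimum reachability, and Qian et al. (2024) gave an algorithm without that assumption. The sharpest tabular result is by Levy et al. (2026). The regret due to unknown dynamics over $N$ episodes is $\widetilde\Theta(H\sqrt{NSK\log|\mathcal P|})$, where $S$ counts the states of all layers and $\mathcal P$ is a class of complete transition models. For one-hot features, their upper bound gives our $dH^4$ rate up to logarithms. Their lower bound concerns a joint class rather than a per-step class, loses a logarithm, and imposes no density constraint.

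**Linear and Low-Rank MDPs.** For a single linear MDP, the optimal leading term is $d^2H^3/\epsilon^2$ up to logarithms (He et al., 2023). For low-rank MDPs with unknown features and a per-step class $\Theta$, Huang and Cheng (2026) obtain the rate $dKH^4\log|\Theta|/\epsilon^2$ up to logarithms. This is the closest precedent for the exponent four. Like them, we hide an independent parameter at each step. Like Domingues et al. (2021), we let the agent choose when to take an informative transition. Neither work considers bounded densities.

**General Model-Based Learning.** The methods of Foster et al. (2021) and Agarwal and Zhang (2022) handle contexts without reachability assumptions, so we do not claim polynomial learnability without $\rho$ as new. For linear MDPs, the bound of Chen et al. (2022) becomes $\widetilde O(dH^5\log|\Psi_2|/\epsilon^2)$ in our normalization. From this line of work we take mixture estimators, Hellinger changes of measure, and the computation of an exploration design in the estimated model.

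**Contextual Bandits.** Ito (2024) used fresh random advice to remove a logarithmic loss from lower bounds for bandits with experts, and our random contexts serve the same purpose. We also use optimal designs (Kiefer and Wolfowitz, 1960) and barycentric spanners (Awerbuch and Kleinberg, 2008).

## 3 Preliminaries and Problem Formulation

**Notation.** Let $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\lesssim$ hides only absolute constants. For a kernel $P_h$, let $P_hU(s,a)$ be the expectation of $U$ at the next state.

### 3.1 Contextual MDPs

Each episode begins with an independent context $w\sim q$, which the agent observes. The agent starts at a fixed state $s_1$ and takes $H$ actions from a set of size $K$. The transition densities are $P_h(s'|s,a,w)$, and the observed rewards $r_h(s,a,w)\in[0,1]$ are deterministic. Let $V_w^\pi$ be the expected total reward of $\pi$, and let $V_w^*$ be its maximum.

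After $N$ episodes the agent outputs a context-dependent policy $\hat\pi$, with

$$\operatorname{Gap}(\hat\pi)=\mathbb E_{w\sim q}\big[V_w^*-V_w^{\hat\pi_w}\big].$$

The average sub-optimality gap of Deng et al. is the gap of a uniform mixture of policies. As in their Algorithm 2, the exploration policies may differ from the evaluated ones. That algorithm draws $H$ trajectories per round, whereas we count each trajectory as an episode.

### 3.2 The Linear Function Approximation Model

**Definition 1 (Model II).** For known features $\phi_h,\psi_h$ with values in $\mathbb R^d$,

$$P_h(s'|s,a,w)=\langle\phi_h(s,a),\mu_h(s',w)\rangle,\qquad r_h(s,a,w)=\langle\psi_h(s,a),\eta_h(w)\rangle.$$

The features have norm at most $1$. Moreover, $\|\eta_h(w)\|_2\le\sqrt d$ and $\|\int\mu_h(s,w)g(s)\,ds\|_2\le\sqrt d$ for all $g$ with values in $[0,1]$.

**Assumption 1.** The agent knows finite classes $\Psi_2,\Psi_3$ with $\mu_h\in\Psi_2$ and $\eta_h\in\Psi_3$ for every $h$.

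**Assumption 2.** For every context, policy and step $2\le h\le H$, the density of $s_h$ lies in $[p_{\min},p_{\max}]$, where $p_{\max}/p_{\min}\le\rho$.

We exclude $h=1$ because $s_1$ is fixed. The value $\rho=\infty$ means that Assumption 2 is dropped.

## 4 Lower Bound: Few Informative Transitions

**Technical Challenge:** Standard hard MDPs limit the information in an episode through absorbing states. A policy can then empty some states, which violates Assumption 2. We instead use slow absorption and rare restarts. The absorption rate sets both the density ratio and the number of steps over which the agent must spread its exploration.

### 4.1 Construction

**Parameters.** Let $K\ge2$ and $d\ge4$, and suppose that $\rho$ and $H/\log d$ are at least a large absolute constant $c_0$. Put

$$T=\min\{H,\rho/6\},\qquad k=\min\{K-1,\lfloor d/4\rfloor\}.$$

Let $B=2^m$ be the largest power of two not exceeding $\min\{d/(4k),\rho/(6T)\}$, and put $p=1/(BkT)$. Note that $B>1$ implies $T=H$. Since $k\ge\min\{K/2,d/8\}$,

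$$\frac D{96}\le\frac12\min\Big\{\frac{dT}4,\frac{k\rho}6\Big\}\le\frac1p\le dH.\tag{2}$$

Let $\mathcal H=\{h:H/4<h\le H/2\}$. For large $c_0$ we have $m+1\le H/4$ and $|\mathcal H|\ge H/5$.

**Contexts and hidden parameters.** Fix an integer $M$. The unknown parameter is $\theta=(\theta_h)_{h\in\mathcal H}\in[M]^{\mathcal H}$. A context is an array of independent Bernoulli$(p)$ bits

$$w_{h,j,b,a},\qquad h\in\mathcal H,\quad j\in[M],\quad b\in\{0,1\}^m,\quad a\in[k].$$

The triple $(h,b,a)$ is *marked* if $w_{h,\theta_h,b,a}=1$.

**Transitions.** The states are pairs $(b,x)\in\{0,1\}^m\times\{-1,0,1\}$, and $s_1=(0^m,0)$. The actions are $0,\dots,K-1$, and those above $k$ behave like action $0$.

Step $1$ leads to a uniformly random state. At each later step a *restart* occurs with probability $1/H$ and also leads to a uniformly random state. Without a restart, the state is unchanged except in two cases.

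1. At a step $2\le h\le m+1$ and a state $(b,0)$, bit $h-1$ of $b$ is overwritten by $\mathbf 1\{a=1\}$.
2. At a step $h\in\mathcal H$ and a state $(b,0)$, an action $a\in[k]$ is called a *probe*. It *fires* with probability $T/H$, and the next state is then $(b,\pm1)$ with probabilities $(1\pm\beta w_{h,\theta_h,b,a})/2$.

**Two families.** In the *transition family*, $\beta=1200\epsilon/H$ and the reward at $(b,x)$ is $(1+x)/2$.

In the *reward family*, $\beta=0$ and the bits have mean $p'=1/(BkH)$ instead of $p$. The context also includes an independent bit $\xi$ of mean $\alpha=100\epsilon$. A probe at a marked triple earns $\xi$, and all other rewards are zero.

### 4.2 Theoretical Analysis

The following theorem is proved in Appendix A.

**Theorem 1.** There are absolute constants $c,c_0>0$ with the following property. Let $K\ge2$, $d\ge4$, $\rho\in[c_0,\infty]$, $H\ge c_0\log d$, $0<\epsilon\le1/100$, and $M_2,M_3\ge(dH)^9$. Suppose that

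$$\text{(a)}\quad N\le c\,\frac{DH^3\log M_2}{\epsilon^2}\qquad\text{or}\qquad\text{(b)}\quad N\le c\,\frac{DH\log M_3}{\epsilon\log(dH)}.$$

Then there is a family of Model II instances that satisfy Assumptions 1 and 2, with common features, a common known $q$, and common classes of sizes $|\Psi_2|\le M_2$ and $|\Psi_3|\le M_3$. On some member of this family, any given algorithm using $N$ episodes has $\operatorname{Gap}(\hat\pi)>\epsilon$ with probability at least $9/10$. In case (a) the rewards are known, and in case (b) the transitions are known.

We compare this with (1). **(i)** The exponent of $H$ cannot be lowered in general. Three states, two actions and a class of size polynomial in $H$ already require $\Omega(H^4\log H/\epsilon^2)$ episodes, although each context alone has rate $H^3$. **(ii)** The whole factor $K\rho$ is necessary when $K\le d$ and $K\rho\le dH$. **(iii)** Linear dependence on $\rho$ is necessary up to $\rho=H$, even when $d$ and $K$ are constant.

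## 5 Upper Bound: Variance-Weighted Design

**Technical Challenge:** Each episode must explore all $H$ steps at once, since treating them separately costs a factor $H$. The design must also be computed in an estimated model, which need not satisfy Assumption 2. We use one joint design, in which each step is weighted by the largest variance that an action can produce there.

### 5.1 Algorithm

**Estimation of transition kernel and reward.** At each step $h$, discard the members of the two classes that do not define valid kernels and rewards satisfying Definition 1. Before episode $n$, form two estimates.

- Let $\bar\mu_h^n$ be the average of the remaining transition weights, each weighted by its likelihood on the past transitions at step $h$.
- Let $\bar\eta_h^n$ be the plain average of the remaining reward weights that agree with all past rewards at step $h$.

For each $w$ these define a linear MDP $(\bar P,\bar r)$. Write $\bar V_h$ for its optimal value functions, $\pi_w^n$ for its greedy optimal policy, and $\bar{\mathbb E}^\pi$ for expectations in it.

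**Design of the exploration policies.** Define

$$\sigma_h^2(s,a)=H^{-2}\operatorname{Var}_{s'\sim\bar P_h(\cdot|s,a)}\big(\bar V_{h+1}(s')\big).$$

We use three simple policies.

- $\pi^{\rm unif}$ plays uniformly at random.
- $\pi^{\rm var}$ maximizes $\sigma_h^2(s,\cdot)$ at every state.
- $\pi^{\rm span}$ plays uniformly on a barycentric spanner of $\{\psi_h(s,a)\}_a$. This is a set of at most $\min\{d,K\}$ actions whose features represent all the others with coefficients in $[-1,1]$. A basis of maximal volume has this property by Cramer's rule.

Give step $h$ the weight

$$\gamma_h=\bar{\mathbb E}^{\pi^{\rm var}}[\sigma_h^2(s_h,a_h)]+1/H.$$

Let $\mathcal Z$ be the set of pairs $z=(\pi,g)$, where $\pi$ is a Markov policy and $g=(g_h)$ consists of state-action functions with values in $[-1,1]$. Put

$$X_h(z)=\bar{\mathbb E}^\pi\big[g_h(s_h,a_h)\,(\phi_h,\psi_h)(s_h,a_h)\big]\in\mathbb R^{2d}.$$

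For a distribution $\lambda$ on $\mathcal Z$, let $\Sigma_h=\mathbb E_{z\sim\lambda}X_h(z)X_h(z)^\top$, viewed as an operator on the span of $X_h(\mathcal Z)$. We choose a finitely supported $\lambda$ for which every $\Sigma_h$ is invertible and

$$\sum_h\gamma_h\ell_h(z)\le8d\quad\text{for all }z,\qquad\text{where }\ell_h(z)=X_h(z)^\top\Sigma_h^{-1}X_h(z).\tag{3}$$

Lemma 4 shows that such a $\lambda$ exists. As usual, all selections are taken to be measurable.

**Algorithm 1.** For $n=1,\dots,N$:

1. Form the estimates and observe $w_n$.
2. For this context, execute $\pi^{\rm unif}$, $\pi^{\rm var}$, $\pi^{\rm span}$, or the policy of a pair drawn from $\lambda$, each with probability $1/4$.

Output the uniform mixture $\hat\pi$ of $\pi^1,\dots,\pi^N$.

### 5.2 Theoretical Analysis

The following theorem is proved in Appendix B.

**Theorem 2.** Consider Model II under Assumptions 1 and 2, with $\rho\in[1,\infty]$. Let $\delta\in(0,1)$ and $L_i=\log(2H|\Psi_i|/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies

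$$\operatorname{Gap}(\hat\pi)\lesssim\sqrt{\frac{DH^3L_2}N}+\frac{DH^3L_2}N+\frac{DHL_3}N.$$

Hence $O(DH^3L_2/\epsilon^2+DHL_3/\epsilon)$ episodes suffice for every $\epsilon\le1$.

The two theorems together give the characterization.

**Corollary 1.** Take parameters in the range of Theorem 1 with $\log M_3\le H^2\log M_2/\epsilon$. The minimax number of episodes needed for gap at most $\epsilon$ with probability $9/10$ is $\Theta(DH^3\log M_2/\epsilon^2)$.

Theorem 2 improves existing results in two ways. **(i)** Its leading term is smaller than (1) by a factor of at least $d^2H\max\{d,K\}$, and it has one power of the class logarithm. **(ii)** Deng et al. infer from their two upper bounds that Model II costs a factor $K\rho$ more than Model I. For all $K$ and $\rho$, our leading term is at most $dH^4L_2/\epsilon^2$, whereas their bound for Model I has order $d^3H^4/\epsilon^2$. The comparison of those bounds therefore does not establish a separation between the models.

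## 6 Conclusion

We determined the leading term of the sample complexity of Model II up to an absolute constant. The dimension, the number of actions and the density ratio enter through the minimum $D$. Our algorithm is not claimed to be computationally efficient, and it uses a likelihood-weighted average instead of maximum likelihood. We leave open whether a maximum likelihood oracle attains the same rate, and whether the factor $\log(dH)$ in the reward term can be closed.

# Appendix

## A Proof of Theorem 1

Take $M=\lfloor M_i/H\rfloor$, with $i=2$ for the transition family and $i=3$ for the reward family. By (2) and $M_i\ge(dH)^9$,

$$\log M\ge\tfrac12\log M_i,\qquad HM^{-1/4}\le p.\tag{4}$$

Choose $c_0$ large enough that $p\le10^{-5}$ and $\beta\le1/2$. We reveal restarts and firings to the agent, which can only help it.

### A.1 Supporting Lemmas

**Lemma 1.** Both families satisfy Definition 1 and Assumptions 1 and 2, with the required class sizes.

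*Proof.* Let $\phi_h=\psi_h$ be one-hot, with one coordinate for each state $(b,\pm1)$ and one for each pair $((b,0),a)$ with $0\le a\le k$. Actions above $k$ share the coordinate of action $0$. This uses $B(k+3)\le4Bk\le d$ coordinates, and the rest are padded with zeros.

Each used coordinate of $\mu_h$ is a probability distribution, and each coordinate of $\eta_h$ lies in $[0,1]$. The normalization follows. Each step has at most $M$ possible values of the unknown weight function and one value of the other, so the classes have sizes at most $HM$ and $H$.

It remains to show that every state has probability at least $1/(6BT)\ge1/\rho$ at each step $h\ge2$. At step $2$ the state is uniform. If $B>1$, then $T=H$, and restarts alone contribute $1/(3BH)$.

If $B=1$, each state keeps its mass with probability at least $1-(1+T)/H$ and receives $1/(3H)$ from restarts. By induction, its probability is at least $1/(3(1+T))\ge1/(6T)$. ∎

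**Lemma 2.** (i) For any parameter, context and policy, an episode contains in expectation at most $2$ firings and at most $4H/T$ probes.

(ii) Let $u\in\mathbb R_+^M$ have sum at most $1$. Let the bits $w_{j,b,a}$ be independent with mean $p_0\le1/(Bk)$. Then

$$\mathbb E\max_{b,a}\Big(\sum_ju_jw_{j,b,a}-p_0\Big)_+\le\sqrt{\|u\|_\infty}.$$

*Proof.* (i) Any two firings are separated by a restart, and the expected number of restarts is at most $1$. Each probe fires with probability $(1-1/H)T/H\ge T/(2H)$.

(ii) Each of the $Bk$ sums has mean at most $p_0$ and variance at most $p_0\|u\|_\infty$. The expected maximum deviation is at most the square root of the sum of the variances. ∎

Call a firing at a marked triple a *hit*.

**Lemma 3.** In the transition family, every policy satisfies

$$0\le V_w^\pi-H/2\le600\,\epsilon\;\mathbb E^\pi[\text{number of hits}],$$

and $\mathbb E_wV_w^*\ge H/2+2\epsilon$ for every $\theta$. In the reward family, $\mathbb E_wV_w^*\ge2\epsilon$ for every $\theta$.

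*Proof.* In the transition family, $x_1=0$ and $\mathbb Ex_2=0$. For $h\ge2$,

$$\mathbb Ex_{h+1}=(1-1/H)\,\mathbb Ex_h+\beta\,\mathbb P(\text{hit at }h).$$

Therefore

$$V_w^\pi=\frac H2+\frac\beta2\sum_{h\in\mathcal H}G_h\,\mathbb P(\text{hit at }h),\qquad G_h=\sum_{i=0}^{H-h-1}(1-1/H)^i\in[H/4,H].$$

This proves the first claim.

Let $\mathcal E$ be the event that $x_2=0$ and no restart occurs up to step $H/2$. It is independent of $w$ and has probability at least $1/6$. Condition on $\mathcal E$, and consider an agent that knows $\theta$.

- If $B=1$, the agent probes only marked triples, whenever one is available. Until the first hit, each step of $\mathcal H$ yields a hit with probability at least $(kp/2)(T/H)=1/(2H)$, independently of the past.
- If $B>1$, a marked triple exists with probability at least $1-e^{-1/5}$. The agent writes its $b$, waits until its step, and probes it. The probe fires because $T=H$.

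In both cases a hit occurs with probability at least $1-e^{-1/10}>0.09$. Hence

$$\mathbb E_wV_w^*-\frac H2\ge\frac\beta2\cdot\frac H4\cdot\frac{0.09}6\ge2\epsilon.$$

In the reward family, a marked triple exists with probability at least $1-e^{-1/5}$ for every $B$. The second strategy earns at least $\alpha(1-e^{-1/5})/6\ge2\epsilon$. ∎

### A.2 Proof of Theorem 1

Draw $\theta$ uniformly, and run the output policy in an additional episode $N+1$.

**Part (a).** We use the transition family. Let $\Lambda_h^n(j)$ be the product of

$$1+\beta\,w_{h,j,b_h,a_h}\,x_{h+1}$$

over those of the first $n$ episodes that have a firing at step $h$. As a function of $\theta$, the likelihood is proportional to $\prod_h\Lambda_h^n(\theta_h)$. The posterior is thus a product, with marginals

$$\nu_h^n(j)=\Lambda_h^n(j)\Big/\sum_{j'}\Lambda_h^n(j').$$

The same factorization holds during an episode. In episode $n+1$, the marginal of $\theta_h$ remains $\nu_h^n$ until the outcome of step $h$ is seen.

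The quantity $\Lambda_h^n(\theta_h)$ changes only at hits. At a hit,

$$\mathbb E\frac1{1+\beta x_{h+1}}=1,\qquad\mathbb E\log(1+\beta x_{h+1})\le\beta\,\mathbb Ex_{h+1}=\beta^2.\tag{5}$$

Say that $j$ is *exposed* at step $h$ after $n$ episodes if $\Lambda_h^i(j)>\sqrt M$ for some $i\le n$. Call a hit at step $h$ *early* if $\theta_h$ was not exposed at the start of its episode.

*Step 1: each episode has at most $3p$ early hits in expectation.* By (5), $1/\Lambda_h^n(\theta_h)$ is a martingale of mean one. Averaging it over the posterior gives

$$\mathbb E\Big[M\Big/\sum_j\Lambda_h^n(j)\Big]=1.$$

Let $u_h$ be $\nu_h^n$ with its exposed entries set to zero. The last identity implies $\mathbb E\|u_h\|_\infty\le M^{-1/2}$.

Given the history up to a firing at step $h$ of episode $n+1$, that firing is an early hit with probability $\sum_ju_h(j)w_{h,j,b_h,a_h}$. The new context is independent of $u_h$. By Lemma 2, Jensen's inequality and (4), the expected number of early hits is at most $2p+HM^{-1/4}\le3p$.

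*Step 2: few parameters are exposed.* Let $Z_h$ be $\Lambda_h^n(\theta_h)$, stopped at exposure or at $n=N$, whichever comes first. By (5) and Step 1,

$$\mathbb E[1/Z_h]=1,\qquad\sum_h\mathbb E\log Z_h\le3Np\beta^2.$$

The function $\log z+1/z-1$ is nonnegative, and it is at least $\frac14\log M$ for $z>\sqrt M$. Consequently,

$$\sum_h\mathbb P(\theta_h\text{ is exposed after }N\text{ episodes})\le\frac{12Np\beta^2}{\log M}.$$

*Step 3: the output has few hits.* Fix $\theta$ and the first $N$ episodes. In episode $N+1$, step $h$ has a marked triple with probability at most $Bkp$. It therefore has a hit with probability at most $Bkp\cdot T/H=1/H$. Using this for the exposed steps and Step 1 for the others,

$$\mathbb E[\text{hits in episode }N+1]\le3p+\frac{12Np\beta^2}{H\log M}.$$

By (2), (4) and condition (a), this is at most $10^{-4}$ when $c$ is small.

By Lemma 3, the nonnegative variable $\mathbb E_wV_w^{\hat\pi_w}-H/2$ has mean at most $\epsilon/10$. It must be at least $\epsilon$ for the gap to be at most $\epsilon$. By Markov's inequality, this happens with probability at most $1/10$ on average over $\theta$, and hence for some $\theta$.

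**Part (b).** We use the reward family. The posterior is uniform on $\prod_hS_h$, where $S_h\subseteq[M]$ is the set of indices consistent with the rewards seen at step $h$. Now call step $h$ *exposed* once $|S_h|<\sqrt M$. Episodes with $\xi=0$ give no reward and no information.

For a probe at step $h$, let $y_h$ be the fraction of $j\in S_h$ with $w_{h,j,b_h,a_h}=1$. Given $\xi=1$, this is the posterior mean of its reward. Apply Lemma 2 with $p_0=p'$ and $u$ uniform on $S_h$. Since $p'\cdot4H/T=4p$,

$$\mathbb E\Big[\sum_{\text{probes at unexposed steps}}y_h\ \Big|\ \xi=1\Big]\le4p+HM^{-1/4}\le5p.\tag{6}$$

When $\xi=1$, a probe reduces $\log|S_h|$ in expectation by the binary entropy of $y_h$. This entropy is at most

$$y_h\log\frac1{p'}+(1-y_h)\log\frac1{1-p'}\le y_h\log(dH)+2p'.$$

The expected total reduction at unexposed steps is thus at most $13\alpha p\log(dH)$ per episode. Exposure requires a reduction of $\frac12\log M$. After $N$ episodes, the expected number of exposed steps is therefore at most $26N\alpha p\log(dH)/\log M$.

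In episode $N+1$, an exposed step earns at most $\alpha Bkp'=\alpha/H$ in expectation. Together with (6), this bounds the expected value of the output by

$$\alpha\Big(5p+\frac{26N\alpha p\log(dH)}{H\log M}\Big).$$

Under condition (b) with small $c$, this is at most $10^{-3}\alpha=\epsilon/10$. Lemma 3 and Markov's inequality finish the proof as in part (a). ∎

## B Proof of Theorem 2

**Notation.** In this section we divide all rewards by $H$, so that values lie in $[0,1]$ and $\sigma_h^2$ is the variance of $\bar V_{h+1}$. Fix an episode $n$ and a context $w$. Write $\bar\pi=\pi_w^n$, and let $\mathbb E^\pi$ denote expectation under the true transitions. Inside expectations, state-action functions with index $h$ are evaluated at $(s_h,a_h)$.

Let $\mathrm{Hel}^2(f,\bar f)=\int(\sqrt f-\sqrt{\bar f})^2$, and define

$$\zeta_h(s,a)=\mathrm{Hel}^2\big(P_h(\cdot|s,a),\bar P_h(\cdot|s,a)\big),\qquad e_h=r_h-\bar r_h,$$

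$$\iota_h(\pi)=\mathbb E^\pi\zeta_h,\qquad\iota(\pi)=\sum_h\iota_h(\pi),\qquad\jmath(\pi)=\sum_h\mathbb E^\pi|e_h|.$$

Let $I=I_n(w)$ and $J=J_n(w)$ be the averages of $\iota$ and $\jmath$ over the random exploration policy. Each of its four components has average errors at most $4I$ and $4J$.

By Lemmas 8 and 9, every function $F$ of the trajectory with values in $[0,1]$ satisfies

$$\bar{\mathbb E}^\pi F\le2\mathbb E^\pi F+14\iota(\pi),\qquad\mathbb E^\pi F\le2\bar{\mathbb E}^\pi F+14\iota(\pi),\qquad|\mathbb E^\pi F-\bar{\mathbb E}^\pi F|\le\sqrt{7\iota(\pi)}.\tag{7}$$

### B.1 Supporting Lemmas

**Lemma 4 (Design).** We have $\sum_h\gamma_h\le2$, and a design satisfying (3) exists. It also satisfies $\sum_h\ell_h(z)\le8dH$ for all $z$.

*Proof.* We first use the total variance argument (see Azar et al., 2017). For every action, $0\le\bar P_h\bar V_{h+1}(s,a)\le\bar V_h(s)\le1$. Hence, for every $\pi$,

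$$\begin{aligned}\sum_h\bar{\mathbb E}^\pi\sigma_h^2&=\sum_h\bar{\mathbb E}^\pi\big[\bar V_h(s_h)^2-(\bar P_h\bar V_{h+1})^2\big]-\bar V_1(s_1)^2\\&\le2\sum_h\bar{\mathbb E}^\pi\big[\bar V_h(s_h)-\bar P_h\bar V_{h+1}\big]-\bar V_1(s_1)^2\\&=2\bar V_1(s_1)-\bar V_1(s_1)^2\le1.\end{aligned}$$

This gives $\sum_h\gamma_h\le2$.

The closure of the set of tuples $(\Sigma_h)_h$ arising from finitely supported designs is compact and convex. It contains a tuple of invertible operators. Let $(\Sigma_h^*)$ maximize $\sum_h\gamma_h\log\det\Sigma_h$ over this closure. The derivative toward $(X_h(z)X_h(z)^\top)_h$ is nonpositive, so

$$\sum_h\gamma_hX_h(z)^\top(\Sigma_h^*)^{-1}X_h(z)\le2d\sum_h\gamma_h\le4d.$$

A sufficiently close finitely supported design has $\Sigma_h\succeq\Sigma_h^*/2$ for all $h$, which gives (3). The last claim follows from $\gamma_h\ge1/H$. ∎

**Lemma 5 (Estimation guarantee).** With probability at least $1-\delta$,

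$$\sum_{n=1}^N\mathbb E_wI_n(w)\le2HL_2,\qquad\sum_{n=1}^N\mathbb E_wJ_n(w)\le L_3.$$

*Proof.* Let $\mathbb E_{n-1}$ condition on the first $n-1$ episodes. Suppose that adapted variables $Y_n\ge0$ satisfy $\mathbb E_{n-1}Y_n=1-\tau_n$. Then $\prod_nY_ne^{\tau_n}$ has mean at most $1$. By Markov's inequality, with probability at least $1-\delta/(2H)$,

$$\sum_n\tau_n\le\log(2H/\delta)-\log\prod_nY_n.\tag{8}$$

We apply this twice for each $h$.

First, let $Y_n=\sqrt{\bar P_h^n/P_h}$, evaluated at the observed transition. Then $2\tau_n$ is the contribution of step $h$ to $\mathbb E_wI_n(w)$. The product of the predictive densities $\bar P_h^n$ equals the average likelihood over the class, which contains the truth. Thus $\prod_nY_n\ge|\Psi_2|^{-1/2}$.

Second, let $Y_n$ be the fraction of the previously consistent reward weights that remain consistent after episode $n$. Then $\prod_nY_n\ge1/|\Psi_3|$. Surviving weights predict the observed reward exactly, so $|e_h|\le(1-Y_n)/H$ at the observed pair. The contribution of step $h$ to $\mathbb E_wJ_n(w)$ is therefore at most $\tau_n/H$.

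Apply (8), sum over $h$, and take a union bound over the $2H$ events. ∎

The next lemma transfers errors from the design to all policies. For functions $U_h$ of the state with values in $[0,1]$, define

$$t_h=(P_h-\bar P_h)U_{h+1},\qquad A(U)=\sup_\pi\sum_h\bar{\mathbb E}^\pi|t_h|,$$

$$W_h(s,a)=\mathbb E_{s'\sim\bar P_h(\cdot|s,a)}\big(U_{h+1}(s')-\bar P_h\bar V_{h+1}(s,a)\big)^2\le1.$$

**Lemma 6 (Transfer).** (i) Every $\pi$ satisfies $\sum_h\bar{\mathbb E}^\pi|e_h|\lesssim dH(I+J)$.

(ii) Suppose that numbers $v_h\ge0$ satisfy $\mathbb E^\pi W_h\le v_h+28\iota(\pi)$ for all $\pi$ and $h$. Then

$$A(U)\lesssim\sqrt{I\,\sup_z\sum_hv_h\ell_h(z)}+dHI.$$

*Proof.* Put $\kappa_h(z,z')=X_h(z)^\top\Sigma_h^{-1}X_h(z')$, and draw $z'=(\pi',g')$ from $\lambda$. By the definition of $\Sigma_h$,

$$X_h(z)=\mathbb E_{z'}[\kappa_h(z,z')X_h(z')],\qquad\mathbb E_{z'}\kappa_h(z,z')^2=\ell_h(z).\tag{9}$$

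Cauchy–Schwarz and Lemma 4 give the pointwise bound

$$\sum_h|\kappa_h(z,z')|\le\sum_h\sqrt{\ell_h(z)\ell_h(z')}\le8dH.\tag{10}$$

Let each $f_h$ be linear in $(\phi_h,\psi_h)$. Given $\pi$, take $z=(\pi,\operatorname{sign}f)$. Pairing the first identity in (9) with the coefficient vector of $f_h$ yields

$$\sum_h\bar{\mathbb E}^\pi|f_h|\le\mathbb E_{z'}\sum_h|\kappa_h(z,z')|\;\bar{\mathbb E}^{\pi'}|f_h|.\tag{11}$$

For (i), take $f_h=e_h$. By (7), $\bar{\mathbb E}^{\pi'}|e_h|\le2\jmath(\pi')+14\iota(\pi')$. Now use (10).

For (ii), take $f_h=t_h$, which is linear in $\phi_h$. Lemma 8(ii) gives $|t_h|\le2\sqrt{W_h\zeta_h}+\zeta_h$. By (7), Cauchy–Schwarz and $\iota_h\le\iota$,

$$\bar{\mathbb E}^{\pi'}|t_h|\le4\sqrt{(v_h+28\iota(\pi'))\,\iota_h(\pi')}+16\iota(\pi')\lesssim\sqrt{v_h\iota_h(\pi')}+\iota(\pi').$$

Substitute this into (11). By Cauchy–Schwarz over $(z',h)$ and (9), the first term contributes at most $\sqrt{4I\sum_hv_h\ell_h(z)}$. By (10), the second contributes at most $32dHI$. ∎

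**Lemma 7 (One context).** We have

$$V_w^*-V_w^{\bar\pi}\lesssim\sqrt{DI}+DHI+DJ.$$

*Proof.* Write $\bar V^\pi$ for the value of $\pi$ in the estimated MDP.

*Case $D=dH$.* Let $U$ be the true value function of a policy $\pi$. Telescoping its Bellman equation under $\bar P$ gives

$$V_w^\pi-\bar V^\pi=\sum_h\bar{\mathbb E}^\pi[e_h+t_h].$$

Lemma 6 with $v_h=1$ bounds the absolute value by a constant times $\sqrt{dHI}+dH(I+J)$. Since $\bar\pi$ maximizes $\bar V^\pi$, its gap is at most twice this bound.

*Reduction for the other two cases.* Now $D=\rho\min\{d,K\}$. Assumption 2 implies

$$\mathbb E^\pi f(s_h)\le\rho\,\mathbb E^{\pi'}f(s_h)\qquad\text{for all }f\ge0,\ \pi,\ \pi'\text{ and }h.\tag{12}$$

The error $|e_h(s,a)|$ is at most the sum of the errors on the spanner at $s$. Hence $\jmath(\pi)\le D\,\jmath(\pi^{\rm span})\le4DJ$ for every $\pi$.

Let $\widetilde V^\pi$ be the value of $\pi$ in the MDP $(P,\bar r)$. Then $|V_w^\pi-\widetilde V^\pi|\le4DJ$. It remains to bound

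$$\Gamma=\sup_\pi\widetilde V^\pi-\widetilde V^{\bar\pi}.$$

*Case $D=K\rho$.* By (12), $\iota(\pi)\le K\rho\,\iota(\pi^{\rm unif})\le4DI$. Applying (7) to the total estimated reward gives $|\widetilde V^\pi-\bar V^\pi|\le\sqrt{28DI}$. Thus $\Gamma\lesssim\sqrt{DI}$.

*Case $D=d\rho$.* We may assume $I\le1/H$, since otherwise $\Gamma\le1\le DHI$. Let $U$ be either the optimal value function of $(P,\bar r)$ or the value function of $\bar\pi$ in that MDP. Write $A=A(U)\le H$ and $\Delta_h=|U_h-\bar V_h|$. For both choices, the Bellman equations give

$$\Delta_h(s)\le\max_a\big\{|t_h(s,a)|+\bar P_h\Delta_{h+1}(s,a)\big\}.$$

So $\Delta_h$ is at most the optimal value function for the rewards $|t_h|$ under $\bar P$. Following any $\pi$ up to step $h$, and then the optimal policy for these rewards, shows that

$$\bar{\mathbb E}^\pi\Delta_h(s_h)\le A.\tag{13}$$

Since $\Delta_{h+1}\le1$, we have $W_h\le2\sigma_h^2+2\bar P_h\Delta_{h+1}$. For the first term, the definition of $\pi^{\rm var}$, (12) and (7) give

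$$\mathbb E^\pi\sigma_h^2\le\rho\,\mathbb E^{\pi^{\rm var}}\sigma_h^2\le\rho\big(2\bar{\mathbb E}^{\pi^{\rm var}}\sigma_h^2+56I\big)\le56\rho\gamma_h.$$

For the second, (7) and (13) give

$$\mathbb E^\pi[\bar P_h\Delta_{h+1}]\le2A+14\iota(\pi).$$

Lemma 6(ii) therefore applies with $v_h=112\rho\gamma_h+4A$. By (3) and Lemma 4,

$$A\lesssim\sqrt{d\rho I}+\sqrt{dHI\cdot A}+dHI.$$

Absorbing the middle term by the AM–GM inequality gives $A\lesssim\sqrt{d\rho I}+dHI$.

By (13) at $h=1$, both choices of $U_1(s_1)$ lie within this distance of $\bar V_1(s_1)$. Their difference is $\Gamma$, and $d\le D$, so the claim follows. ∎

### B.2 Proof of Theorem 2

Average Lemma 7 over $w$ and $n$, and apply Jensen's inequality to the square root. On the event of Lemma 5, the normalized gap is at most a constant times

$$\sqrt{\frac{DHL_2}N}+\frac{DH^2L_2}N+\frac{DL_3}N.$$

Multiplying by $H$ restores the original units and gives the stated bound. For $\epsilon\le1$, the stated number of episodes makes each of its three terms at most a small multiple of $\epsilon$. ∎

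## C Auxiliary Lemmas

The following inequalities are standard.

**Lemma 8.** Let $f,\bar f$ be probability densities, and write $\mathrm{Hel}=\mathrm{Hel}(f,\bar f)$. For a function $F$ with values in $[0,1]$ and a number $y\in[0,1]$:

(i) $\int F\bar f\le2\int Ff+2\,\mathrm{Hel}^2$.

(ii) $|\int F(f-\bar f)|\le2\,\mathrm{Hel}\sqrt{\int(F-y)^2\bar f}+\mathrm{Hel}^2$.

(iii) $|\int F(f-\bar f)|\le\mathrm{Hel}$.

*Proof.* Put $u=\sqrt f-\sqrt{\bar f}$. Part (i) follows from $\bar f\le2f+2u^2$. For (ii), integrate $F-y$ against $f-\bar f=2u\sqrt{\bar f}+u^2$ and use Cauchy–Schwarz. For (iii), the left side is at most $\frac12\int|u|(\sqrt f+\sqrt{\bar f})\le\mathrm{Hel}$. ∎

**Lemma 9 (Subadditivity; Foster et al., 2024, Lemma D.2).** Let $\mathbb P^\pi$ and $\bar{\mathbb P}^\pi$ be the laws of the state-action trajectory of a policy $\pi$, from the same initial state, under kernels $P$ and $\bar P$. Then

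$$\mathrm{Hel}^2(\mathbb P^\pi,\bar{\mathbb P}^\pi)\le7\,\mathbb E^\pi\sum_{h=1}^H\mathrm{Hel}^2\big(P_h(\cdot|s_h,a_h),\bar P_h(\cdot|s_h,a_h)\big).$$
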